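\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Spatial scaling of excursion sets via mass transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High excursion sets of a stationary random field often have a non-degenerate limit only after space is rescaled. The main theorem of Campbell, Di Bernardino and Opitz (2026) identifies the rescaling with a ratio of perimeter and area densities. Its proof imports a tube identity derived from Federer's Steiner formula. We replace this input by a short mass-transport argument that needs only the implicit function theorem and bounded convergence. The argument also exposes an error: as printed, the theorem is false, because very small closed level curves can change the limiting constant. We give a counterexample, and we prove, under exactly the printed hypotheses, an asymptotic formula with one additional term. The printed conclusion holds if and only if this term is negligible. The term vanishes whenever the mean number of closed level curves in a unit square is finite, and for all the smooth models catalogued in the main text of that paper. With no additional hypothesis, the ratio still gives the correct order of the rescaling.
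\end{abstract}

\section{Introduction}

\subsection{Background on perimeters and extremal ranges}

The spatial extent of an extreme event can be measured locally, by the distance from an exceedance to the nearest non-exceedance, or globally, by comparing the area and the perimeter of the exceedance region. \citet{CDO26} relate the two measurements at high thresholds. We begin with their setting.

Let $X$ be a random field on $\R^2$, let $u_p$ be the $p$-quantile of $X(0)$, and put
\[
E_p=\{s:X(s)\ge u_p\},\qquad \Gamma_p=\{s:X(s)=u_p\},\qquad \PP_p=\PP(\,\cdot\mid X(0)\ge u_p).
\]
We write $B(s,r)$ for an open disc and $Q=[0,1)^2$.

\begin{itemize}
\item[($\mathcal A0$)] The field $X$ is stationary, its paths are $C^2$, and its marginal distribution is continuous. The laws of $\nabla X(0)$ and $\nabla^2X(0)$ are non-degenerate. For each $p\in(0,1)$, almost surely $\nabla X$ has no zero on $\Gamma_p$.
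\end{itemize}
Thus $\Gamma_p=\partial E_p$ is a smoothly embedded curve, in general disconnected. Let $\mu_p$ denote length measure on $\Gamma_p$.

\begin{definition}[Densities and lower extremal range]
The half-perimeter and area densities are
\[
C_1^*(E_p)=\tfrac12\,\E\mu_p(Q),\qquad C_2^*(E_p)=1-p.
\]
As in \citet[Definition~2]{CDO26}, $C_1^*(E_p)$ is assumed finite throughout. The lower extremal range is $R^{(p)}=\dist(0,E_p^c)$, considered under $\PP_p$. By ($\mathcal A0$), it equals $\dist(0,\Gamma_p)$.
\end{definition}

Stationarity allows us to take the origin as the reference location. The link between these quantities is the tube identity
\begin{equation}\label{eq:tube}
\lim_{r\downarrow0}\frac{\PP_p(R^{(p)}\le r)}{r}=\frac{2C_1^*(E_p)}{C_2^*(E_p)},
\end{equation}
stated by \citet[Theorem~1]{CDO24} under an almost sure positive-reach assumption, as a consequence of the Steiner formula of \citet{Fed59}.

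The left-hand side of \eqref{eq:tube} is the slope at zero of a spherical contact distribution, an object with a long history. \citet{HLW04} study contact distributions through support measures of general closed sets. \citet{ACoV08}, \citet{ACaV09} and \citet{Vil14} use Minkowski content, with lower density bounds and integrability conditions. \citet{KR17} need no integrability when the disc is replaced by a finite set, and point out that their formula does not extend to general compact sets. None of these results is used in our proofs.

\subsection{Domain scaling and the theorem under study}

Two further assumptions concern high thresholds.

\begin{itemize}
\item[($\mathcal A1$)] There is a function $\sigma:(0,1)\to(0,\infty)$ such that, under $\PP_p$, the set $\sigma(p)E_p$ and its closed complement converge jointly in law, in the Fell topology, as $p\to1$. The limit consists of a non-degenerate random closed set $\tilde E$ and its closed complement.
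\item[($\mathcal A2$)] For $p$ close to $1$, the variable $\sigma(p)R^{(p)}$ has a density $f_p$ near zero, and
\[
\lim_{\delta\downarrow0}\limsup_{p\to1}\varepsilon_p(\delta)=0,\qquad\text{where}\quad \varepsilon_p(\delta)=\sup_{0\le r\le\delta}|f_p(r)-f_p(0)|.
\]
The variable $\tilde R=\dist(0,\tilde E^c)$ has a density $f$ that is continuous at zero, with $0<f(0)<\infty$.
\end{itemize}

Theorem~1 of \citet{CDO26} asserts that ($\mathcal A0$)--($\mathcal A2$) imply
\begin{equation}\label{eq:claim}
\frac{C_1^*(E_p)}{C_2^*(E_p)}\sim c_X\,\sigma(p),\qquad p\to1,\qquad c_X=\tfrac12f(0).
\end{equation}
All the geometry in its proof is contained in \eqref{eq:tube}, which is quoted under ($\mathcal A0$).

Our aim is an elementary proof that includes the geometry. One qualification is unavoidable. \emph{The assertion cannot be proved as printed: there is a field satisfying {\rm($\mathcal A0$)--($\mathcal A2$)} for which both \eqref{eq:tube} and \eqref{eq:claim} fail.} We therefore prove a formula that is valid under the unchanged hypotheses and that reduces to \eqref{eq:claim} in every case where \eqref{eq:claim} is true.

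\subsection{Structure of the paper}

Section~\ref{sec:main} states the corrected theorem. Section~\ref{sec:examples} gives conditions under which the correction vanishes, and Section~\ref{sec:counter} gives the counterexample. Proofs are collected in the Supplementary Material. The whole proof of the theorem consists of the first two proofs of Section~\ref{app:proofs}; the remaining arguments concern its scope.

\section{Identification of the scaling function via mass transport}

\subsection{The slope of the extremal range and the scaling function}\label{sec:main}

Suppose that $\Gamma_p$ meets $B(0,r)$. If it has length at least $r$ in $B(0,2r)$, we can compare area with length directly, and this case accounts for the whole right-hand side of \eqref{eq:tube}.

\begin{lemma}\label{lem:transport}
Under {\rm($\mathcal A0$)}, for each $p\in(0,1)$,
\[
\lim_{r\downarrow0}\frac1r\,\PP_p\bigl(R^{(p)}<r,\ \mu_p(B(0,2r))\ge r\bigr)=\frac{2C_1^*(E_p)}{C_2^*(E_p)}.
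\]
\end{lemma}

To prove this, we let each point near the curve spread unit mass evenly over the nearby part of the curve. The length condition bounds the mass received, so the limit can be computed on a tangent line.

In the opposite case, a component of $\Gamma_p$ meets $B(0,r)$ but is too short to leave $B(0,2r)$. It is therefore a small closed curve, which we call a loop.

\begin{definition}[Small-loop correction]
For $p\in(0,1)$, let
\[
\Delta(p)=\limsup_{r\downarrow0}\frac1{2r}\,\PP_p\bigl(R^{(p)}<r,\ \mu_p(B(0,2r))<r\bigr).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that {\rm($\mathcal A0$)--($\mathcal A2$)} hold, and let $c_X=f(0)/2$. Then, as $p\to1$,
\begin{equation}\label{eq:main}
\frac{C_1^*(E_p)}{C_2^*(E_p)}+\Delta(p)\sim c_X\,\sigma(p).
\end{equation}
In particular, \eqref{eq:claim} holds if and only if $\Delta(p)=o(\sigma(p))$.
\end{theorem}

By Lemma~\ref{lem:transport}, the identity \eqref{eq:tube} is equivalent to $\Delta(p)=0$. Theorem~\ref{thm:main} thus covers every field to which the original argument applies. It uses only $C^1$ paths, and not the non-degeneracy of the derivatives.

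\begin{remark}[Origin of the ingredients]
The balance between mass sent and mass received is the mass-transport principle; see \citet{BLPS99} and, for stationary random measures, \citet{LT09}. We include its one-line proof. The condition $\mu_p(B(s,2r))\ge r$ plays the role of the lower density bound in \citet{AFP00} and \citet{ACaV09}; here it defines an event and is not a hypothesis. The passage from fixed $p$ to $p\to1$ follows \citet{CDO26}. The contributions of this note are the transport proof of Lemma~\ref{lem:transport}, the exact correction, and the counterexample.
\end{remark}

The qualitative content of \eqref{eq:claim}, that the ratio determines the order of $\sigma$, needs no condition on $\Delta$.

\begin{corollary}\label{cor:order}
Under {\rm($\mathcal A0$)--($\mathcal A2$)},
\[
0<\liminf_{p\to1}\frac{C_1^*(E_p)}{\sigma(p)C_2^*(E_p)}\le\limsup_{p\to1}\frac{C_1^*(E_p)}{\sigma(p)C_2^*(E_p)}\le c_X.
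\]
\end{corollary}

\subsection{Examples where the correction vanishes}\label{sec:examples}

\begin{proposition}\label{prop:zero}
Assume {\rm($\mathcal A0$)} and fix $p$. Each of the following conditions implies $\Delta(p)=0$.
\begin{itemize}
\item[\rm(a)] The number of components of $\Gamma_p$ contained in $Q$ has finite mean.
\item[\rm(b)] There is a random field $Y$ with $C^2$ paths, constant on $\Gamma_p$, such that under $\PP_p$ the vector $\nabla Y(0)$ has a bounded density and $H=\sup_{\|s\|\le1}\|\nabla^2Y(s)\|$ has a finite third moment.
\end{itemize}
If one of them holds for all $p$ close to $1$, then {\rm($\mathcal A1$)} and {\rm($\mathcal A2$)} imply \eqref{eq:claim}.
\end{proposition}

Condition (b) covers the smooth models in Sections~2.2 and~2.3 of \citet{CDO26}. Let $W,W_0,W_1,\dots$ be independent copies of a stationary standard Gaussian field with $C^2$ paths and non-degenerate gradient. Recall that $\nabla W(0)$ is independent of $W(0)$, and that the supremum of a continuous Gaussian field over a compact set has all moments. Each $Y$ below is a polynomial in these fields, so $H$ has all moments. Note also that $\PP_p\le\PP/(1-p)$.

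\smallskip
\textbf{Gaussian fields and their mixtures.} Let $X=g(\Lambda,W)$, with $g$ strictly increasing in its second argument. Then $Y=W$ satisfies (b). This includes the isotropic and anisotropic Gaussian, Laplace, elliptical Student and sub-Gaussian fields, and the location and scale mixtures.

\smallskip
\textbf{Chi-squared fields.} Let $X$ be an increasing affine function of $Y=\sum_{j=1}^kW_j^2$. Given the values $W_j(0)$, the vector $\nabla Y(0)$ is Gaussian, with covariance equal to $Y(0)$ times a fixed invertible matrix. Under $\PP_p$ the variable $Y(0)$ is bounded away from zero, so (b) holds.

\smallskip
\textbf{Student fields.} Let $X=\sqrt{k-2}\,W_0/(\sum_{j=1}^kW_j^2)^{1/2}$, with $k\ge3$ and $p>1/2$. The field $Y=(k-2)W_0^2-u_p^2\sum_{j=1}^kW_j^2$ vanishes on $\Gamma_p$. The conditional covariance of $\nabla Y(0)$ is now proportional to $(k-2)^2W_0(0)^2+u_p^4\sum_{j=1}^kW_j(0)^2$. The reciprocal of this variable is integrable, so (b) holds.

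\subsection{An example where the correction does not vanish}\label{sec:counter}

It is known that the Minkowski content of a sparse set can exceed its Hausdorff measure; see \citet[Section~2.1]{Vil14}. The same effect can occur in the mean when every realisation is smooth. Consider holes of radius about $A^2$ on a lattice of mesh $A$. Their length per unit area is bounded in $A$, but every point is within distance $A$ of a hole. If $A$ is uniformly distributed, the event $\{A<r\}$ adds a term of order $r$ to the distribution function of the extremal range, while carrying a vanishing share of the perimeter.

To turn this into a field, let $\psi$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and
\[
\psi(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}},\qquad 0<t<1.
\]
Take independent variables as follows: $A$ is uniform on $(0,1/4)$; $U$ is uniform on $Q$; $\PP(\Lambda>x)=1/x$ for $x\ge1$; and, for $j=1,\dots,4$, $\rho_j$ is uniform on $[0,1]$ and $\Theta_j$ on $[0,2\pi]$. With $\xi_1,\dots,\xi_4$ equal to $(0,0),(1,0),(0,1),(1,1)$, put
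\[
D(s)=\dist\bigl(s,A(\Z^2+U)\bigr),\qquad V(s)=\frac12+\frac18\sum_{j=1}^4\rho_j\cos(\xi_j\cdot s+\Theta_j),
\]
and
\begin{equation}\label{eq:field}
X=\Lambda g,\qquad g=\psi(D/A^2)+b,\qquad b=A^2\,\psi(D/A^2-1)\,V.
\end{equation}
The term $b$ serves only to give the gradient and the Hessian densities, so that the example does not depend on a weak reading of ``non-degenerate''.

\begin{proposition}\label{prop:counter}
The field \eqref{eq:field} satisfies {\rm($\mathcal A0$)--($\mathcal A2$)} with $\sigma\equiv1$. Its half-perimeter densities are finite, and each of $\nabla X(0)$ and $\nabla^2X(0)$ has a Lebesgue density. For all $p$ close to $1$, however, $C_1^*(E_p)/C_2^*(E_p)$ is a constant not exceeding $c_X-\pi$. Both \eqref{eq:tube} and \eqref{eq:claim} fail.
\end{proposition}

The verification is given in Section~\ref{app:counter}.

\section{Conclusion}

The perimeter-to-area ratio is linked to the extremal range by one mass balance and one bounded limit, without reach, curvature measures or Steiner polynomials. The printed constant in Theorem~1 of \citet{CDO26} is correct precisely when $\Delta(p)=o(\sigma(p))$. Their smooth models are unaffected, and the order of the scaling function is identified in all cases.

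\clearpage
\appendix
\section*{Supplementary Material}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Drop the index $p$, and consider the stationary random set
\[
G_r=\{s\in E:\ \dist(s,\Gamma)<r,\ \mu(B(s,2r))\ge r\}.
\]
We must show that $\PP(0\in G_r)/r\to\E\mu(Q)$. Let each $s\in G_r$ spread unit mass uniformly over $\Gamma\cap B(s,2r)$. The mean mass sent from $S$ to $S'$ is
\[
M(S,S')=\E\int_{S\cap G_r}\frac{\mu(S'\cap B(s,2r))}{\mu(B(s,2r))}\,ds.
\]
By stationarity,
\[
\PP(0\in G_r)=M(Q,\R^2)=\sum_{k\in\Z^2}M(Q,Q+k)=\sum_{k\in\Z^2}M(Q-k,Q)=M(\R^2,Q).
\]
In the last term, exchange the integrals and substitute $s=y+rz$, where $y$ is the receiving point:
\begin{equation}\label{eq:balance}
\frac{\PP(0\in G_r)}{r}=\E\int_Q\int_{\|z\|<2}\frac{r\,\ind\{y+rz\in G_r\}}{\mu(B(y+rz,2r))}\,dz\,\mu(dy).
\end{equation}
The integrand is at most $1$, by the definition of $G_r$.

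Fix a path, a point $y\in\Gamma$ and $\|z\|<2$, and put $t=z\cdot\nabla X(y)/\|\nabla X(y)\|$. By the implicit function theorem, $\Gamma$ is near $y$ a $C^1$ graph over its tangent line. Magnified by $1/r$ about $y$, this graph converges to the line, locally in $C^1$. Hence
\[
\frac{\dist(y+rz,\Gamma)}{r}\to|t|,\qquad \frac{\mu(B(y+rz,2r))}{r}\to\ell(t):=2\sqrt{4-t^2},
\]
where $\ell(t)$ is the length of a chord at distance $|t|$ from the centre of a disc of radius $2$. Moreover, for $t\ne0$ and small $r$, we have $y+rz\in E$ exactly when $t>0$. Since $\ell>1$ on $[0,1]$, the integrand in \eqref{eq:balance} tends to $\ind\{0<t<1\}/\ell(t)$ whenever $t\notin\{0,1\}$. Integrating along chords,
\[
\int_{\|z\|<2}\frac{\ind\{0<t<1\}}{\ell(t)}\,dz=\int_0^1\frac{\ell(t)}{\ell(t)}\,dt=1.
\]
As $\E\mu(Q)<\infty$, bounded convergence shows that \eqref{eq:balance} tends to $\E\mu(Q)$.
\end{proof}

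\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_p(r)=\PP_p(\sigma(p)R^{(p)}<r)$. By Lemma~\ref{lem:transport} and the definition of $\Delta$,
\[
a_p:=\limsup_{r\downarrow0}\frac{F_p(r)}{r}=\frac2{\sigma(p)}\left\{\frac{C_1^*(E_p)}{C_2^*(E_p)}+\Delta(p)\right\}.
\]
It remains to show that $a_p\to f(0)$. For $0<r\le\delta$, the quotient $F_p(r)/r$ is an average of $f_p$ over $[0,r]$, so it lies within $\varepsilon_p(\delta)$ of $f_p(0)$. Therefore
\begin{equation}\label{eq:compare}
|a_p-F_p(\delta)/\delta|\le2\varepsilon_p(\delta).
\end{equation}
The map $K\mapsto\dist(0,K)\in[0,\infty]$ is Fell-continuous, since hitting an open disc and missing a closed disc are open conditions. Thus ($\mathcal A1$) gives $\sigma(p)R^{(p)}\to\tilde R$ in law, and $F_p(\delta)\to\int_0^\delta f$. Let $p\to1$ and then $\delta\downarrow0$ in \eqref{eq:compare}, using ($\mathcal A2$).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
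The upper bound follows from \eqref{eq:main}. For the lower bound we use a classical two-point estimate (compare \citealp{Gal11}, and \citealp[Theorem~2]{CDO24}). If $0\in E_p$ and $v\notin E_p$, the segment $[0,v]$ meets $\Gamma_p$. Writing $|\cdot|$ for area and using Minkowski sums, stationarity gives
\begin{align*}
\PP(0\in E_p,\ v\notin E_p)&\le\sum_{k\in\Z^2}\E\bigl|Q\cap\{(\Gamma_p\cap(Q+k))+[-v,0]\}\bigr|\\
&=\E\bigl|(\Gamma_p\cap Q)+[-v,0]\bigr|\le2C_1^*(E_p)\|v\|.
\end{align*}
The last step holds because a curve of length $L$, translated along $v$, sweeps out area at most $L\|v\|$.

Since $\tilde E$ is closed and is not almost surely $\R^2$, some $h\in\mathbb Q^2\setminus\{0\}$ satisfies $\PP(h\notin\tilde E)>0$. Missing $h$ is a Fell-open condition. Taking $v=h/\sigma(p)$ and applying the portmanteau theorem,
\[
\liminf_{p\to1}\frac{2\|h\|\,C_1^*(E_p)}{\sigma(p)C_2^*(E_p)}\ge\liminf_{p\to1}\PP_p\bigl(h\notin\sigma(p)E_p\bigr)\ge\PP(h\notin\tilde E)>0.\qedhere
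\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $L_r$ be the event that $B(0,2r)$ contains a component of $\Gamma_p$. It contains the event defining $\Delta(p)$, so it suffices to show that $\PP_p(L_r)=o(r)$.

(a) The square $Q$ contains $\lfloor1/(4r)\rfloor^2$ disjoint open discs of radius $2r$. Each contains a component with probability $\PP(L_r)$. Hence $\lfloor1/(4r)\rfloor^2\,\PP(L_r)$ is at most the mean number of components contained in $Q$, and $\PP_p(L_r)=O(r^2)$.

(b) On $L_r$, the field $Y$ is constant on a Jordan curve in $B(0,2r)$, so it has a critical point inside that curve. For $r\le1/2$ this forces $\|\nabla Y(0)\|\le2rH$. Therefore
\[
\PP_p(L_r)\le\PP_p(H>r^{-2/5})+\PP_p(\|\nabla Y(0)\|\le2r^{3/5})=O(r^{6/5}).\qedhere
\]
\end{proof}

\section{Detailed calculations for Section~\ref{sec:counter}}\label{app:counter}

This section proves Proposition~\ref{prop:counter}. We abbreviate $D_0=D(0)$.

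\medskip
\textbf{Assumption ($\mathcal A0$).} The field $g$ is stationary. It is $C^\infty$, because $\psi$ is flat at $0$ and $1$ and the discs of radius $2A^2<A/2$ about the lattice points are disjoint. Moreover $0\le g\le2$, $b\ge0$, $\|\nabla b\|\le\|\psi'\|_\infty+1$, and $g(0)>0$ almost surely. Since $\Lambda$ has a density and is independent of $g$, the law of $X(0)$ is continuous and $u_p>0$. By Sard's theorem the critical values of $g$ form a null set, so $u_p/\Lambda$ is almost surely a regular value of $g$.

To see that the derivatives have densities, we distinguish two cases; the event $\{D_0=A^2\}$ is null.

Suppose that $D_0>A^2$. The jet $(V,\nabla V,\nabla^2V)(0)\in\R^6$ is a surjective affine image of the absolutely continuous vector $(\rho_j\cos\Theta_j,\rho_j\sin\Theta_j)_{j\le4}$, so it has a density. Given $(A,U,\Lambda)$, the jet of $X$ at $0$ is an invertible affine function of that of $V$, by the product rule. It therefore has a density too.

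Suppose that $D_0<A^2$, and condition on $A$. Then $v=D_0/A^2$ has a density on $(0,1)$, the direction $\theta$ from the nearest lattice point to $0$ is uniform, and $v,\theta,\Lambda$ are independent. The gradient is $\Lambda A^{-2}\psi'(v)\theta$, which has a density since $\psi'(v)>0$. The Hessian has eigenvectors $\theta,\theta^\perp$, with the pair of eigenvalues
\[
\Lambda A^{-4}\,\frac{\psi'(v)}{v}\left(\frac{v\psi''(v)}{\psi'(v)},\,1\right).
\]
The function $v\psi''/\psi'$ is analytic on $(0,1)$. It is not constant, since otherwise $\psi'$ would be a multiple of a power of $v$. Hence the pair has a density on $\R^2$. As $\theta$ is uniform and independent of the pair, the Hessian has a density.

\medskip
\textbf{Assumption ($\mathcal A1$).} For $u\ge2$ we have $\PP(X(0)\ge u\mid g)=g(0)/u$. Given $X(0)\ge u$, the law of $g$ is therefore weighted by $g(0)/\E g(0)$, and $X(0)/u$ has the law of $\Lambda$ and is independent of $g$. So the conditional law of $X/u=(X(0)/u)\,g/g(0)$ does not depend on $u\ge2$. Thus ($\mathcal A1$) holds with $\sigma\equiv1$, and $\tilde E$ has the law of $E_p$ under $\PP_p$ for any $p$ with $u_p\ge2$. This set is non-degenerate: it contains a neighbourhood of $0$ and misses the random lattice.

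\medskip
\textbf{The half-perimeter density.} Let $\mathcal H_1$ denote length. Integrating out $\Lambda$, substituting $t=u_p/\Lambda$ and using the coarea formula,
\[
2C_1^*(E_p)=\frac1{u_p}\,\E\int_0^{u_p}\mathcal H_1(Q\cap\{g=t\})\,dt\le\frac{\E\|\nabla g(0)\|}{u_p},
\]
with equality when $u_p\ge2$. We show below that $\E\|\nabla g(0)\|<\infty$. For $u_p\ge2$, it follows that
\begin{equation}\label{eq:ratio}
\frac{2C_1^*(E_p)}{C_2^*(E_p)}=\frac{\E\|\nabla g(0)\|}{\E g(0)}.
\end{equation}

\medskip
\textbf{The law of the extremal range.} Let $u_p\ge2$. The event $\{X(0)\ge u_p,\ R^{(p)}>r\}$ means that $\Lambda\min_{\|s\|\le r}g(s)>u_p$. Hence
\[
\PP_p(R^{(p)}\le r)=\frac{\E\{g(0)-\min_{\|s\|\le r}g(s)\}}{\E g(0)}.
\]
The minimum splits as
\[
\min_{\|s\|\le r}g(s)=\psi\bigl((D_0-r)/A^2\bigr)+\min_{\|s\|\le r}b(s).
\]
Indeed, if the closed disc meets $\{D\le A^2\}$, where $b=0$, then both terms of $g$ are minimal at a minimiser of $D$. Otherwise the first term equals $1$ throughout the disc. We treat the two terms in turn.

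\smallskip
\textit{The term $b$.} Put $\beta(r)=b(0)-\min_{\|s\|\le r}b(s)$. For $0\le r<r'\le\delta$,
\[
\min_{\|s\|\le\delta}\|\nabla b(s)\|\le\frac{\beta(r')-\beta(r)}{r'-r}\le\max_{\|s\|\le\delta}\|\nabla b(s)\|.
\]
For the upper bound, project a minimiser for radius $r'$ onto the smaller disc. For the lower bound, if it is non-zero, follow steepest descent at unit speed for time $r'-r$ from a minimiser for radius $r$. Since $\nabla b$ is continuous and uniformly bounded, the expectations of both bounds tend to $\E\|\nabla b(0)\|$ as $\delta\downarrow0$. Thus $\E\beta$ is Lipschitz, and its derivative has a version that is continuous at zero with value $\E\|\nabla b(0)\|$.

\smallskip
\textit{The holes.} By Tonelli's theorem, $\E\{\psi(D_0/A^2)-\psi((D_0-r)/A^2)\}=\int_0^r\varphi$, where
\[
\varphi(r)=\E\bigl[A^{-2}\psi'\bigl((D_0-r)/A^2\bigr)\bigr].
\]
The variable $D_0/A$ is independent of $A$ and has density $t\alpha(t)$. Here $\alpha(t)$ is the angular measure of the part of the circle $\{\|s\|=t\}$ lying in $[-\frac12,\frac12]^2$. The function $\alpha$ is continuous, takes values in $[0,2\pi]$, equals $2\pi$ on $[0,\frac12]$, and vanishes on $[1,\infty)$. Substituting $t=av+r/a$,
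\begin{equation}\label{eq:phi}
\varphi(r)=4\int_0^1\psi'(v)\int_0^{1/4}\Bigl(v+\frac r{a^2}\Bigr)\,\alpha\Bigl(av+\frac ra\Bigr)\,da\,dv.
\end{equation}
In particular $\varphi(0)=2\pi\int_0^1v\psi'(v)\,dv$ is finite. The gradients of the two terms of $g$ are never both non-zero, so
\[
\E\|\nabla g(0)\|=\varphi(0)+\E\|\nabla b(0)\|<\infty.
\]
As $r\downarrow0$, the part of \eqref{eq:phi} with the factor $v$ tends to $\varphi(0)$, by bounded convergence. In the part with the factor $r/a^2$, substitute $w=r/a$. Its inner integral becomes
\[
\int_{4r}^\infty\alpha(w+rv/w)\,dw\longrightarrow\kappa:=\int_0^\infty\alpha(w)\,dw\ge\pi,
\]
the integrand being dominated by $2\pi\ind\{w\le1\}$. Since $\int_0^1\psi'=1$, we obtain $\varphi(0+)=\varphi(0)+4\kappa$.

\medskip
\textbf{Assumption ($\mathcal A2$) and the constant.} For all $p$ with $u_p\ge2$, the variables $R^{(p)}$ and $\tilde R$ have the same law. By the preceding calculations, this law has a density $f$ that is continuous at zero, with
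\[
f(0)=\frac{\E\|\nabla g(0)\|+4\kappa}{\E g(0)}\in(0,\infty).
\]
So ($\mathcal A2$) holds with $f_p=f$. Comparing with \eqref{eq:ratio} and using $\E g(0)\le2$,
\[
c_X-\frac{C_1^*(E_p)}{C_2^*(E_p)}=\frac{2\kappa}{\E g(0)}\ge\pi.
\]
This contradicts \eqref{eq:claim}. It also contradicts \eqref{eq:tube}, whose left-hand side is $f(0)=2c_X$. \hfill$\square$

\end{document}
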